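\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\begin{document}

\title{The Width of Non-Degenerate Lattice-Free Polyhedra With Bounded Minors of the Constraint Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider non-empty polyhedra $\{x\in\mathbb{R}^n : Ax\le b\}$ with integral data and without integer points. We bound their width by a function of two parameters: the largest rank minor of $A$, and the largest number of constraint hyperplanes that cross one line of their arrangement at one point. For hyperplanes in general position, the bound depends on the minors only, and not on the dimension or the number of inequalities. If the minors are bounded and every point of $\mathbb{R}^n$ lies on at most $n+O(1)$ of the hyperplanes, then $n+O(1)$ of the inequalities already have no integer solution, and the width of such a polytope can be computed in polynomial time. Additionally, for a non-degenerate description of a simple polytope with rank minors at most $3$, we prove that the polytope has no integer points if and only if it lies in a strip $1/3\le c^\top x-c_0\le 2/3$ with integral $c$ and $c_0$.
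\end{abstract}

\section{Introduction}

Throughout the paper, $A\in\mathbb{Z}^{m\times n}$ has rank $n$, $b\in\mathbb{Z}^m$, and $P(A,b)=\{x\in\mathbb{R}^n: Ax\le b\}$. We write $a_j$ for the $j$-th row of $A$, and we identify rows with their numbers. The submatrix with rows $I$ and columns $J$ is $A_{I\,J}$, where $*$ stands for all rows or all columns. The \emph{slack} of a row at a point $x$ is $s_j(x)=b_j-a_jx$, and $T(x)=\{j: s_j(x)=0\}$ is the set of \emph{tight} rows. A \emph{basis} is a set of $n$ linearly independent rows. The largest and the smallest values of $|\det A_{B\,*}|$ over all bases $B$ are denoted by $\Delta(A)$ and $\delta(A)$.

\begin{definition}
A polyhedron $P$ is \emph{lattice-free} if $P\cap\mathbb{Z}^n=\emptyset$. Its \emph{width} is
$w(P)=\min_{c\in\mathbb{Z}^n\setminus\{0\}}(\sup_{x\in P}c^\top x-\inf_{x\in P}c^\top x)$. A vector $c$ that attains the minimum is a \emph{flat direction}.
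\end{definition}

\begin{definition}
The \emph{degeneracy} of the system $Ax\le b$ is $d(A,b)=\max_{x\in\mathbb{R}^n}|T(x)|-n$. The system is \emph{in general position} if $d(A,b)=0$.
\end{definition}

\begin{definition}
A \emph{line of the system} is the set where $n-1$ given linearly independent rows are tight. A row \emph{crosses} a line at $x$ if $x$ is the only point of the line where this row is tight. By $\tau(A,b)$ we denote the largest number of rows that cross one line at one point.
\end{definition}

Both parameters take into account feasible and infeasible points. We have $\tau(A,b)\le d(A,b)+1\le m-n+1$. Simplices and their products are in general position. For any fixed $A$, so are all systems whose right-hand sides avoid a finite union of hyperplanes.

By Khinchine's theorem \cite{KHI}, the width of a lattice-free convex body is bounded in terms of the dimension. For simplices, Gribanov and Veselov replaced the dimension by a minor.

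\begin{theorem}[\cite{GV}]\label{SimplexTh}
If $A$ has $n+1$ rows and $P(A,b)$ is a lattice-free simplex, then $w(P(A,b))\le\delta(A)$.
\end{theorem}

Gribanov and Chirkov \cite{GC} used this bound to compute the width of lattice-free simplices with bounded minors in polynomial time, see also \cite{GMPV}. Computing the width of an arbitrary simplex is NP-hard \cite{SEB}.

Henk, Kuhlmann, and Weismantel \cite{HKW} improved the constant in Theorem \ref{SimplexTh} and posed the problem of bounding the width of all lattice-free polyhedra in terms of $\Delta(A)$ alone. The general bound of \cite{CKPW} has the order $n\Delta(A)$. Bounds without $n$ are known if $\Delta(A)\le2$ \cite{VC} and if all non-zero rank minors have the same absolute value \cite{NSZ}. For fixed $m-n$, they follow from the proximity bounds for programs with few rows \cite{EW,KX}. The last case includes the matrices without singular $n\times n$ submatrices studied in \cite{AEGOVW}, because they satisfy $m\le n+\Delta(A)^2$ \cite{PSW}.

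In this paper, we replace these structural conditions on $A$ by non-degeneracy of the system. We prove the following results.
\begin{enumerate}
\item The width of a non-empty lattice-free polyhedron is bounded by a function of $\Delta(A)$ and $\tau(A,b)$ (Theorem \ref{FlatTh}). In particular, it is bounded by a function of $\Delta(A)$ for all systems in general position.
\item For fixed $\Delta(A)$ and $d(A,b)$, the width of a lattice-free polytope can be computed in polynomial time (Theorem \ref{WidthTh}).
\item A non-empty lattice-free polyhedron is contained in a lattice-free polyhedron defined by at most $n+g(\Delta(A),d(A,b))$ of its inequalities (Theorem \ref{HellyTh}). Without assumptions, $2^n$ inequalities can be necessary \cite{DOI,BELL,SCARF}.
\item If $\Delta(A)\le3$ and exactly $n$ rows are tight at every vertex, then a lattice-free polytope has the width at most $1/3$, and this is sharp (Theorem \ref{ThreeTh}). Here infeasible points may be arbitrarily degenerate.
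\end{enumerate}

We do not solve the problem of \cite{HKW} for arbitrary right-hand sides. Also, the functions in the first three results are computable, but they are iterated exponentials. The results show which parameter is critical: in any family of lattice-free polyhedra with bounded minors and unbounded width, the value $\tau(A,b)$ must be unbounded.

We use one recent result as a tool.

\begin{theorem}[Kuhlmann and Weismantel {\cite[Theorem 3]{KW}}]\label{KWTh}
Every vertex of $conv(P(A,b)\cap\mathbb{Z}^n)$ lies on a face of $P(A,b)$ of dimension at most $\Delta(A)-1$.
\end{theorem}

Standard facts on polyhedra, integer hulls, parametric linear programs, and totally unimodular matrices can be found in \cite{SCH}.

\section{Integer points near a vertex}

In this section, $\Delta(A)\le\Delta$ and $\tau(A,b)\le\tau$. A primitive vector $g\in\mathbb{Z}^n$ is \emph{elementary} if the rows vanishing on it have rank $n-1$. By Cramer's rule, $\|Ag\|_\infty\le\Delta$ for such a vector.

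For a basis $B$, define the vectors $h_i$, $i\in B$, by $a_ih_i=-1$ and $a_lh_i=0$ for $l\in B\setminus\{i\}$. They generate the lattice $\Lambda=\{u: A_{B\,*}u\in\mathbb{Z}^n\}$, which contains $\mathbb{Z}^n$ with the index $\delta_B=|\det A_{B\,*}|$. The \emph{tableau} is the matrix $M$ with the entries $M_{j\,i}=a_jh_i$. Its rows from $B$ form the negated identity matrix. Hence, every minor of $M$ equals $k/\delta_B$ for an integer $k$ with $|k|\le\Delta$.

\begin{lemma}\label{TiesLm}
(i) If $S\subseteq T(x)$ has rank at least $n-k$, then at most $k\tau$ rows of $T(x)$ lie outside the linear span of $S$.

(ii) If $b'\in\mathbb{Z}^m$ differs from $b$ in at most $q$ components, then $\tau(A,b')\le(q+1)(\tau+1)$.
\end{lemma}

\begin{proof}
(i) We can move $x$, keeping all rows of $T(x)$ tight, until $T(x)$ has rank $n$. Extend a maximal independent subset of $S$ to a basis $B\subseteq T(x)$. A row outside the span of $S$ is non-zero on one of the at most $k$ vectors $h_i$, $i\in B\setminus S$. If this row is tight, then it crosses the line $x+\mathbb{R}h_i$ at $x$.

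(ii) Take a line of the new system and a point $x$ on it. Let $S$ consist of the unchanged rows among the $n-1$ rows that define the line. By (i), at most $(q+1)\tau$ unchanged rows cross the line at $x$. \qed
\end{proof}

\begin{lemma}\label{SparseLm}
Let $v$ be a vertex of $P(A,b)$, $B\subseteq T(v)$ be a basis, and $K\in\mathbb{N}$. Every column of $M$ has at most $D(K)=2\Delta(K\Delta+1)\tau$ non-zero entries in the rows with $s_j(v)\le K$.
\end{lemma}

\begin{proof}
If $M_{j\,i}\ne0$, then the row $j$ crosses the line $v+th_i$ at $t=\delta_Bs_j(v)/(\delta_BM_{j\,i})$. The numerator is an integer from $[0,K\Delta]$, and the denominator is a non-zero integer from $[-\Delta,\Delta]$. Each value of $t$ is shared by at most $\tau$ rows. \qed
\end{proof}

For $X\subseteq B$, let $I(X)$ be the set of rows of $M$ that vanish in all columns from $X$. Fix an inclusion-minimal set $X_0\subseteq B$ such that the vectors $h_i$, $i\in X_0$, generate the group $\Lambda/\mathbb{Z}^n$. Then $|X_0|\le\log_2\delta_B$. If $X\supseteq X_0$, then every row from $I(X)$ takes integer values on $\Lambda$.

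\begin{lemma}\label{TriangLm}
Let $X_0\subset X_1\subset\dots\subset X_\ell$. Suppose that each $X_{r+1}$ is obtained from $X_r$ by adding the columns of a square submatrix of $M$ that has all its rows in $I(X_r)$ and $|\det|\ge2$. Then $\ell\le\log_2(\Delta/\delta_B)$.
\end{lemma}

\begin{proof}
The rows of each submatrix vanish in the columns of all previous ones. Since the submatrices are non-singular, their sets of rows are disjoint, and so are their sets of columns. Thus, they are the diagonal blocks of a block triangular submatrix of $M$, and $2^\ell\le\Delta/\delta_B$. \qed
\end{proof}

The next theorem is the main step. It says that a few rows with small slack block all improving directions at an integer optimum. As in the group approach of Gomory \cite{GOM} and in the Steinitz approach of \cite{EW}, the proof sorts vectors into finitely many types. It then recombines parts of different improving rays.

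\begin{theorem}\label{BlockTh}
There is a computable function $f_1$ with the following property. Let $z\in\mathbb{Z}^n$ be a vertex of $P=P(A,b)$ that maximizes $c^\top x$ over $P\cap\mathbb{Z}^n$. Then there is a set $R$ of rows such that $\sum_{j\in R}s_j(z)\le f_1(\Delta,\tau)$ and $c^\top u\le0$ whenever $a_ju\le0$ for all $j\in T(z)\cup R$.
\end{theorem}

\begin{proof}
We may assume that $z=0$, so $b_j=s_j(z)\ge0$. Let $T=T(0)$, and fix a basis $B\subseteq T$. We prove the following claim for every $X$ with $X_0\subseteq X\subseteq B$.

\smallskip
\emph{Either there is a set $R$ as in the theorem, with the total slack bounded in terms of $\Delta,\tau,|X|$, or $M$ has a square submatrix with rows in $I(X)$ and $|\det|\ge2$, whose order is bounded in terms of $\Delta,\tau,|X|$.}
\smallskip

In the second case, we add the columns of the submatrix to $X$ and apply the claim again. Starting from $X_0$, this happens at most $\log_2\Delta$ times by Lemma \ref{TriangLm}. Hence, the claim implies the theorem.

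Let $I=I(X)$, and let $J$ be the set of all other rows. Put
$$k=|X|D(\Delta),\qquad p=(k+1)\Delta,\qquad K=p\Delta,$$
$$R_1=\{j\in J: b_j\le\Delta\},\qquad J_1=\{j\in J: b_j\le K\}.$$
By Lemma \ref{SparseLm}, $|R_1|\le k$ and $|J_1|\le|X|D(K)$. The \emph{type} of a vector $u\in\Lambda$ with $\|Au\|_\infty\le\Delta$ consists of its class in $\Lambda/\mathbb{Z}^n$ and the values $a_ju$, $j\in J_1$. There are at most $\theta=\Delta(2\Delta^2+1)^{|X|D(K)}$ types. Put $N=p\theta^p$.

\emph{Improving rays.} For $t=1,\dots,N$, consider the pointed cone
$$C_t=\{u: a_ju\le0\text{ for all }j\in T\cup R_t\}.$$
If $c^\top u\le0$ on $C_t$, we stop with $R=R_t$. Otherwise, some extreme ray of $C_t$ is generated by an elementary vector $g_t$ with $c^\top g_t>0$. We put
$$Y_t=\{i\in B: a_ig_t\ne0\},\qquad R_{t+1}=R_t\cup\{j\in I: b_j\le K,\ a_jg_t>0\}.$$
The rows of $T$ vanishing on $g_t$ have rank at least $n-1-|R_t|$. By Lemmas \ref{TiesLm} and \ref{SparseLm},
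$$|Y_t|\le(|R_t|+1)\tau,\qquad |R_{t+1}|\le|R_t|+|Y_t|D(K).$$
So all these sets have bounded sizes, and all rows of $R_t$ have the slack at most $K$. If we stop, the first case of the claim holds. If one of the integral matrices $M_{I\,Y_t}$ is not totally unimodular, the second case holds. Suppose that neither happens. We will find an integer point of $P$ that is better than $0$.

\emph{Decomposition of a ray.} Let $C'_t$ be the cone of vectors $u$ from the span of $\{h_i: i\in Y_t\}$ such that, for every $j\in I\cup Y_t$, the value $a_ju$ is zero or has the same sign as $a_jg_t$. This cone is pointed and contains $g_t$.

The rows of $T\cup R_t$ vanishing on $g_t$ have rank $n-1$, and those of them that belong to $J$ lie in $R_1$. Hence, the rows of $I$ vanishing on $g_t$ have rank at least $n-1-k$. They vanish on $C'_t$, so $\dim C'_t\le k+1$.

In the coordinates $h_i$, $i\in Y_t$, the rows from $I\cup Y_t$ form a totally unimodular matrix containing the negated identity matrix. Therefore, every extreme ray of $C'_t$ has a generator $u\in\Lambda$ with $a_ju\in\{0,\pm1\}$ for all $j\in I\cup Y_t$. The vector $u$ is annihilated by $n-1$ independent rows of $A$, so $u=g/r$ for an elementary $g$ and some $r>0$. Since $a_iu=-1$ for some $i\in Y_t$, the number $r$ is an integer. Thus, $\|Au\|_\infty\le\Delta$.

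Subtract from $g_t$ the largest multiple of such a generator that keeps the remainder in $C'_t$. The multiplier is an integer not exceeding $\Delta$, and the remainder lies in a proper face. We repeat this inside the minimal face containing the remainder. After at most $k+1$ steps, adding zero summands if needed, we obtain
$$g_t=u_{t,1}+\dots+u_{t,p},$$
where $u_{t,l}\in\Lambda\cap C'_t$, $\|Au_{t,l}\|_\infty\le\Delta$, and $|a_ju_{t,l}|\le1$ for $j\in I$.

\emph{Recombination.} By the choice of $N$, there are $p$ different numbers $t_1,\dots,t_p$ for which the sequences of types of $(u_{t,1},\dots,u_{t,p})$ coincide. Put
$$u^{(r)}=\sum_{l=1}^p u_{t_{l+r},\,l},\qquad r=1,\dots,p,$$
where $l+r$ is taken modulo $p$. We have $\sum_r u^{(r)}=\sum_r g_{t_r}$, so $c^\top u>0$ for some $u=u^{(r)}$. The class of $u$ in $\Lambda/\mathbb{Z}^n$ equals the class of $g_{t_1}$. Hence, $u\in\mathbb{Z}^n$. Let us check that $a_ju\le b_j$ for all $j$.
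\begin{itemize}
\item If $b_j>K$, then $a_ju\le p\Delta=K$.
\item If $j\in J_1$, then $a_ju=a_jg_{t_1}$. This value is at most $0$ for $j\in R_1$, and it is at most $\Delta<b_j$ otherwise.
\item If $j\in I$ and $b_j=0$, then $a_jg_t\le0$ for all $t$, so $a_ju\le0$.
\item If $j\in I$ and $1\le b_j\le K$, then $a_jg_t>0$ for at most one $t$, because after that step $j$ belongs to $R_{t+1}$. The vector $u$ contains at most one summand of each $g_t$, so $a_ju\le1$.
\end{itemize}
This contradicts the optimality of $0$ and proves the claim. \qed
\end{proof}

Call $c$ \emph{generic} if $c^\top g\ne0$ for all elementary vectors $g$. A linear program with the matrix $A$ and a generic objective has at most one optimal point. The first bound of the next lemma is a sensitivity estimate in the spirit of \cite{CGST}.

\begin{lemma}\label{PathLm}
Let $c$ be generic, and let $b^-$ be obtained from $b$ by decreasing $b_j$ by one. Let $v$ and $v^-$ maximize $c^\top x$ over $P(A,b)$ and $P(A,b^-)$. Then $\|A(v-v^-)\|_\infty\le\Delta$, and at most $\tau\Delta^2$ rows other than $j$ are tight at $v$ but not at $v^-$.
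\end{lemma}

\begin{proof}
If $a_jv\le b_j-1$, then $v=v^-$. Otherwise, for $t\in[b_j-1,a_jv]$, let $x(t)$ be the optimum over $P(A,b)\cap\{x: a_jx\le t\}$. We have $a_jx(t)=t$, so $x(t)$ lies on an edge of $P(A,b)$. The map $x(t)$ is continuous and piecewise linear. Hence, it runs from $v^-$ to $v$ along edges, whose elementary directions $g$ satisfy $a_jg\ge1$ and $\|Ag\|_\infty\le\Delta$. This gives the first bound.

At a vertex, the value $a_jx$ is a fraction with the denominator at most $\Delta$. So the path enters at most $\Delta^2$ vertices. A row can become tight only when the path enters a vertex, and then this row crosses the line of the preceding edge at that vertex. This gives the second bound. \qed
\end{proof}

\begin{theorem}\label{ProxTh}
There is a computable function $f_2$ with the following property. Let $P=P(A,b)$ contain an integer point, and let a vertex $v$ maximize $c^\top x$ over $P$. Then some maximizer $z$ of $c^\top x$ over $P\cap\mathbb{Z}^n$ satisfies
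$$\sum_{j\in T(v)}s_j(z)\le f_2(\Delta,\tau).$$
\end{theorem}

\begin{proof}
Replace $c$ by a nearby generic vector from the interior of the normal cone of $v$, and let $z$ be an optimal vertex of the integer hull of $P$. The integer hull has finitely many vertices. So, if the perturbation is small, $z$ is also optimal for the original objective.

The rows with $s_j(z)<\Delta$ have rank $n$. Otherwise, an elementary vector $g$ would vanish on all of them, and $z\pm g$ would belong to $P$. By Theorem \ref{KWTh}, $T(z)$ has rank at least $n-\Delta+1$. Hence, we can make $z$ a vertex by decreasing $b_j$ to $a_jz$ for at most $\Delta-1$ rows, each by less than $\Delta$.

Apply Theorem \ref{BlockTh} to the new system, using Lemma \ref{TiesLm}(ii), and decrease $b_j$ to $a_jz$ for all $j\in R$. We obtain an integral vector $b'\le b$ such that $z$ maximizes $c^\top x$ over $P(A,b')$ and
$$\|b-b'\|_1\le L=\Delta^2+f_1(\Delta,\Delta(\tau+1)).$$

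Pass from $b$ to $b'$ by at most $L$ unit decrements. All intermediate polyhedra contain $z$, and their parameter $\tau$ is at most $\tau'=(L+1)(\tau+1)$. By Lemma \ref{PathLm}, $\|A(v-z)\|_\infty\le L\Delta$, and at most $L+L\tau'\Delta^2$ rows of $T(v)$ have a positive slack at $z$. We take the product of these two bounds as $f_2$. \qed
\end{proof}

\section{Bounding and computing the width}

The idea of passing from proximity to flatness by deleting one inequality is taken from \cite{NSZ}. It applies here because deleting rows does not increase $\Delta(A)$, $\tau(A,b)$, or $d(A,b)$, as long as the rank remains $n$.

\begin{theorem}\label{FlatTh}
Let $\Delta(A)\le\Delta$, $\tau(A,b)\le\tau$, and let $P=P(A,b)$ be non-empty and lattice-free. Then there is a non-zero row $a_j$ such that
$$b_j-\Delta f_2(\Delta,\tau)<a_jx\le b_j\quad\text{for all }x\in P.$$
In particular, $w(P)\le\Delta f_2(\Delta,\tau)$, and $w(P)\le\Delta f_2(\Delta,1)$ for systems in general position.
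\end{theorem}

\begin{proof}
Let $S$ be an inclusion-minimal set of rows that has rank $n$ and defines a lattice-free polyhedron. A basis defines a translated full-dimensional cone, which contains integer points. Hence, $|S|>n$, and $S\setminus\{j\}$ has rank $n$ for some $j\in S$.

The polyhedron $Q\supseteq P$ defined by $S\setminus\{j\}$ contains integer points, and all of them satisfy $a_jx\ge b_j+1$. Since $P\ne\emptyset$, we have $a_j\ne0$. The polyhedron $Q$ and its integer hull have the same recession cone, so $a_jx$ attains its minimum over $Q$ at a vertex $v$.

Let $B\subseteq S\setminus\{j\}$ be a basis that is tight at $v$. Theorem \ref{ProxTh} gives an integer point $z=v+\sum_{i\in B}s_i(z)h_i$ of $Q$ with $\sum_{i\in B}s_i(z)\le f_2(\Delta,\tau)$. Since $|a_jh_i|\le\Delta$, every $x\in P$ satisfies
$$a_jx\ge a_jv\ge a_jz-\Delta f_2(\Delta,\tau)\ge b_j+1-\Delta f_2(\Delta,\tau).$$ \qed
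\end{proof}

The next theorem extends the algorithm of \cite{GC} for lattice-free simplices. The description of candidate directions follows \cite{GMPV} and \cite[Proposition 1.9]{HKW}.

\begin{theorem}\label{WidthTh}
Let $\Delta$ and $d$ be fixed. There is a polynomial-time algorithm that finds the width and a flat direction of a non-empty lattice-free polytope $P=P(A,b)$ with $\Delta(A)\le\Delta$ and $d(A,b)\le d$.
\end{theorem}

\begin{proof}
By Theorem \ref{FlatTh}, $w(P)\le W=\Delta f_2(\Delta,d+1)$. Let $v$ be any vertex, and let $c$ be a flat direction. The values of $c^\top x$ at the vertices are fractions with denominators at most $\Delta$, and they lie in an interval of length $W$. Hence, a strictly increasing path leads from $v$ to a maximizer $u$ of $c^\top x$ by at most $(W+1)\Delta^2$ edges.

There is a basis $B\subseteq T(u)$ such that $c^\top=\sum_{i\in B}y_ia_i$ with $y\ge0$. If $y_i\ge1$ for some $i$, then $0\le s_i(x)\le c^\top(u-x)\le w(P)$ on $P$. In this case, $a_i^\top$ is a flat direction too. Otherwise, $c$ is one of the $\delta_B\le\Delta$ integer points of the half-open parallelepiped spanned by the rows from $B$. These points can be listed using the Smith normal form.

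Every vertex has at most $\binom{n+d}{n-1}$ edges and at most $\binom{n+d}{n}$ tight bases. So we can enumerate all vertices within the distance $(W+1)\Delta^2$ from $v$, all their bases, and all candidates in polynomial time. The width in each non-zero candidate direction is found by two linear programs. \qed
\end{proof}

\section{On the number of inequalities that exclude all integer points}

We use the sunflower lemma of Erd\H{o}s and Rado \cite{ER}: among more than $s!(r-1)^s$ distinct sets of size at most $s$, there are $r$ sets whose pairwise intersections all coincide.

\begin{theorem}\label{HellyTh}
There is a computable function $g$ with the following property. Let $\Delta(A)\le\Delta$, $d(A,b)\le d$, and let $P(A,b)$ be non-empty and lattice-free. Then some subsystem of at most $n+g(\Delta,d)$ inequalities has no integer solution.
\end{theorem}

\begin{proof}
We may assume that the system is inclusion-minimal among its lattice-free subsystems of rank $n$. We need to bound $m-n$. Fix a vertex $v$ and a basis $B\subseteq T(v)$. Put $\tau=d+1$, $f=f_2(\Delta,\tau)$, and $K=f\Delta$.

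For $j\notin B$, delete the row $j$ and apply Theorem \ref{ProxTh} with $c=0$. We obtain an integer point
$$z^j=v+h_{i(j,1)}+\dots+h_{i(j,q_j)},\qquad 1\le q_j\le f,$$
that violates the row $j$ only. The summands may repeat. Any sum of $v$ and at most $f$ vectors $h_i$ satisfies the rows of $B$ and the rows with $s_l(v)>K$. Let $E$ be the set of the remaining rows, and let $N(i)=\{l\in E: M_{l\,i}\ne0\}$. By Lemma \ref{SparseLm}, $|N(i)|\le D(K)$.

Apply Lemma \ref{TriangLm} to $1\times1$ submatrices. It gives a set $X\supseteq X_0$ with $|X|\le\log_2\Delta$ such that all entries of $M$ in the rows from $I(X)$ belong to $\{0,\pm1\}$. These rows have an integer slack at $v$, because $v\in\Lambda$. Put $Q_0=(T(v)\setminus B)\cup\bigcup_{i\in X}N(i)$. Then $|Q_0|\le d+D(K)\log_2\Delta$, and
\begin{equation}\label{UnitEq}
M_{l\,i}\le1\le s_l(v)\quad\text{for all }l\in E\setminus Q_0,\ i\in B.
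\end{equation}

The set $N^j=\bigcup_rN(i(j,r))$ has at most $s=fD(K)$ elements, and it contains $j$. So each such set arises from at most $s$ numbers $j$. If $m-n$ is large enough, the sunflower lemma gives any prescribed number of rows $j$ whose sets $N^j$ pairwise intersect in the same set $Q_1$. Put $Q=Q_0\cup Q_1$, and discard the rows $j\in Q$.

Let the \emph{type} of a column $i$ consist of the class of $h_i$ in $\Lambda/\mathbb{Z}^n$ and the entries $M_{l\,i}$, $l\in Q$. The number of types is bounded in terms of $\Delta$ and $d$. Hence, if $m-n$ is large enough, there are $f$ remaining rows $j_1,\dots,j_f$ with the same value $q_j=q$ and the same sequence of types of $(i(j,1),\dots,i(j,q))$. Consider the point
$$z=v+h_{i(j_1,1)}+h_{i(j_2,2)}+\dots+h_{i(j_q,q)}.$$
It is congruent to $z^{j_1}$ modulo $\mathbb{Z}^n$, so it is integer. On the rows of $Q$ it agrees with $z^{j_1}$, which satisfies them. A row from $E\setminus Q$ is non-zero on at most one of the $q$ summands, so it is satisfied by \eqref{UnitEq}. Thus, $z\in P(A,b)$, a contradiction. \qed
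\end{proof}

\section{On simple polytopes with minors at most three}

For $\Delta(A)\le2$, every full-dimensional polyhedron $P(A,b)$ contains an integer point \cite{VC}. In this section, we treat the next value of the parameter, and we assume non-degeneracy at the vertices only.

\begin{theorem}\label{ThreeTh}
Let $\Delta(A)\le3$, and let $P=P(A,b)$ be a non-empty polytope with $|T(v)|=n$ for every vertex $v$. Then $P$ is lattice-free if and only if there are $c\in\mathbb{Z}^n$ and $c_0\in\mathbb{Z}$ such that
$$1/3\le c^\top x-c_0\le2/3\quad\text{for all }x\in P.$$
In this case, $w(P)\le1/3$.
\end{theorem}

\begin{proof}
The sufficiency is obvious. Let $P$ be lattice-free. For a vertex $v$, we use the tableau of the basis $T(v)$ and write $\delta_v$ for $\delta_{T(v)}$. Then $\delta_v\in\{2,3\}$, the class of $v$ generates the group $\Lambda/\mathbb{Z}^n$ of order $\delta_v$, and all minors of the tableau are at most $3/\delta_v$ in the absolute value.

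Consider the edge that leaves $v$ in the direction $h_i$ and ends at a vertex $v'$, where the row $j$ becomes tight. We have $\delta_{v'}=\delta_v\,a_jh_i$. The directions at $v'$ are $-h_i/(a_jh_i)$ and
\begin{equation}\label{PivotEq}
h'_l=h_l-\frac{a_jh_l}{a_jh_i}\,h_i,\qquad l\in T(v)\setminus\{i\}.
\end{equation}
Call the edge \emph{horizontal} if $h_i\in\mathbb{Z}^n$. Then $a_jh_i=1$ and $\delta_{v'}=\delta_v$. Otherwise, call it \emph{vertical}.

The line of a vertical edge contains integer points, and its primitive direction is $\delta_vh_i$. The edge lies between two consecutive integer points. Its ends divide this segment in the fractions $(1/3,2/3)$, $(1/3,1/2)$, or $(1/2,2/3)$. In all cases, $v-h_i\in\mathbb{Z}^n$, and we have respectively
$$
\begin{array}{llll}
\delta_v=3, & \delta_{v'}=3, & v'=v+h_i, & a_jh_i=1;\\
\delta_v=3, & \delta_{v'}=2, & v'=v+h_i/2,\ \ & a_jh_i=2/3;\\
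\delta_v=2,\ \ & \delta_{v'}=3,\ \ & v'=v+h_i/3, & a_jh_i=3/2.
\end{array}
$$
Every vertex has a vertical edge, because the vectors $h_i$ generate $\Lambda$. So some vertex has $\delta_v=3$.

\begin{lemma}\label{TwoFacetLm}
If $\delta_v=2$, then the vertical edges at $v$ end on at most two different new facets.
\end{lemma}

\begin{proof}
Suppose that vertical edges $h_1,h_2,h_3$ end on different rows $j_1,j_2,j_3$, and put $\alpha_{rs}=a_{j_r}h_s$. These rows have the slack $1/2$ at $v$, and $v-h_s\in\mathbb{Z}^n$. So $\alpha_{rs}\in\{\pm1/2,\pm3/2\}$, and $\alpha_{rs}=3/2$ exactly when $r=s$.

For $r\ne s$, the principal minor gives $9/4-\alpha_{rs}\alpha_{sr}\le3/2$. Hence, $\alpha_{rs}$ and $\alpha_{sr}$ are negative, and one of them equals $-3/2$. After renumbering, $\alpha_{13}=-3/2$. Then the minor $\alpha_{12}\alpha_{23}-\alpha_{13}\alpha_{22}$ is at least $5/2$, a contradiction. \qed
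\end{proof}

Fix a vertex $v_0$ with $\delta_{v_0}=3$. Define $c$ by $c^\top h_i=0$ for its horizontal edges and $c^\top h_i=1/3$ for its vertical edges. All vertical vectors $h_i$ are congruent to $v_0$ modulo $\mathbb{Z}^n$. Therefore, $c\in\mathbb{Z}^n$, and there is $c_0\in\mathbb{Z}$ such that $\varphi(x)=c^\top x-c_0$ satisfies $\varphi(v_0)=1/3$.

The \emph{slope} of an edge with the direction $h_l$ is $c^\top h_l$. Call a vertex $v$ \emph{good} in the following three cases:
\begin{itemize}
\item $\varphi(v)=1/3$, and all slopes at $v$ belong to $\{0,1/3\}$;
\item $\varphi(v)=2/3$, and all slopes at $v$ belong to $\{0,-1/3\}$;
\item $\varphi(v)=1/2$, all slopes at $v$ belong to $\{0,\pm1/2\}$, and two vertical edges at $v$ have equal slopes if and only if they end on the same new facet.
\end{itemize}
Horizontal edges have integer slopes, and vertical edges at $v$ have slopes congruent to $\varphi(v)$ modulo $1$. So the horizontal edges at a good vertex are those with the slope $0$. Moreover, a vertex with $\varphi=2/3$ is good as soon as all its slopes lie strictly between $-1$ and $2/3$.

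The vertex $v_0$ is good. It remains to show that a neighbor $v'$ of a good vertex $v$ is good. We may replace $\varphi$ by $1-\varphi$, and we compute the new slopes by \eqref{PivotEq}.

\emph{Case 1: $\varphi(v)=1/3$, and the edge is horizontal.} The value of $\varphi$ and the slopes do not change.

\emph{Case 2: $\varphi(v)=1/3$ and $v'=v+h_i$ with a vertical $h_i$.} We have $\varphi(v')=2/3$. The new slopes $c^\top h_l-a_jh_l/3$ lie in $[-1/3,2/3]$. The value $2/3$ requires a vertical $h_l$ with $a_jh_l=-1$. In that case, the point $v'+h_l$ is integer and satisfies the rows of $T(v')$. Any other row has a positive slack at $v'$ and is at most $1$ on $h_l$. So its slack at $v'+h_l$ is an integer greater than $-1$, as in \cite{VC}. Thus, $v'+h_l\in P$, which is impossible.

\emph{Case 3: $\varphi(v)=1/3$ and $v'=v+h_i/2$ with a vertical $h_i$.} We have $\varphi(v')=1/2$ and $s_i(v')=1/2$. For a vertical $h_l$, we have $h_l-h_i\in\mathbb{Z}^n$, so $a_jh_l\in\{2/3,-1/3\}$. For a horizontal $h_l$, we have $a_jh_l\in\{0,\pm1\}$. Hence, the new slopes $c^\top h_l-a_jh_l/2$ belong to $\{0,\pm1/2\}$.

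The slope of $h'_l$ equals $-1/2$ exactly when $a_jh_l=1$, that is, when $a_ih'_l=3/2$. The edge back to $v$ also has the slope $-1/2$. So the vertical edges at $v'$ with the slope $-1/2$ are exactly those that end on the row $i$. By Lemma \ref{TwoFacetLm}, all other vertical edges end on one common row.

\emph{Case 4: $\varphi(v)=1/2$, and the edge has the slope $1/2$.} We have $\varphi(v')=2/3$, and the new slopes are $c^\top h_l-a_jh_l/3$. If $h_l$ is horizontal, the new slope lies in $[-1/3,1/3]$. If $c^\top h_l=1/2$, then $a_jh_l=3/2$, and the new slope is $0$. If $c^\top h_l=-1/2$, then $-3/2\le a_jh_l\le1/2$, and the new slope lies in $[-2/3,0]$. The edge back to $v$ has the slope $-1/3$. So $v'$ is good.

\emph{Case 5: $\varphi(v)=1/2$, and the edge is horizontal.} Take a vertical edge at $v$, say with the slope $1/2$. The two edges span a two-dimensional face, on which $\varphi\ge1/2$ with equality only on $[v,v']$. Walk around this face, starting from $v$ along the vertical edge. By Case 4, we reach a good vertex with $\varphi=2/3$. By Cases 1--3, all subsequent vertices are good and have $\varphi=2/3$, until we reach a good vertex with $\varphi=1/2$. This vertex is $v'$.

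The graph of $P$ is connected, so all vertices are good, and $1/3\le\varphi\le2/3$ on $P$. \qed
\end{proof}

The box $[1/3,2/3]\times[0,1]^{n-1}$ shows that the bound $1/3$ is attained. The next two examples show that the assumptions of Theorem \ref{ThreeTh} cannot be dropped.

\begin{example}
Consider the four-dimensional polytope of doubly stochastic $3\times3$ matrices. Take the affine lattice of integral matrices with unit row and column sums and with the trace congruent to $2$ modulo $3$. The constraints are unimodular before the congruence is imposed, so all non-zero rank minors now equal $\pm3$. The traces of permutation matrices are $0$, $1$, and $3$, so the polytope is lattice-free.

An integral functional takes congruent values modulo $1$ on the three even permutation matrices, and likewise on the three odd ones. If its width is less than $1$, it is constant on each triple. The two triples have the same sum, so the functional is constant. Hence, this non-simple polytope has the width at least $1$.
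\end{example}

\begin{example}
Let $n\ge2$. Cut off every vertex of the cube $[0,1]^n$, as in \cite{CCH}, by the inequalities
$$3\sum_{i\in S}(1-x_i)+3\sum_{i\notin S}x_i\ge1,\qquad S\subseteq\{1,\dots,n\}.$$
The result is a simple lattice-free polytope with $\delta_v=3$ at every vertex. For each $i$, it contains two points that differ by the $i$-th unit vector, so its width is at least $1$. Moreover, all $2^n$ cuts are needed to exclude the integer points. Thus, Theorems \ref{HellyTh} and \ref{ThreeTh} both fail if their assumptions are imposed only on the bases at the vertices.
\end{example}

\end{document}
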